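\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\SL}{\texttt{SL-ALG}}
\newcommand{\PM}{\texttt{P-MOSS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{Budgeted and Non-budgeted Causal Bandits\\ Have Different Regret Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the causal bandit model of Nair, Patil and Sinha, an observation costs $1$ and reveals every variable, while an intervention on one of $M$ binary nodes costs $\gamma\ge1$ and returns a reward. We ask how the price $\gamma$ affects the worst-case cumulative regret with budget $B$. For no-backdoor graphs in which each value of an intervenable node has probability at least $p$, we determine the minimax regret up to constant factors in all four parameters, provided $pB\ge\ln^4B$ and $\gamma p$ is bounded away from $1$. For fixed $p$ and $\gamma=1$ it is $\Theta(\min\{B,\sqrt{MB},B^{5/8}+\sqrt{B\ln M}\})$. For every fixed $\gamma\in(1,1/p)$ it is $\Theta(\min\{B,\sqrt B+\ln M\})$, and this is optimal even if interventions reveal every variable. The exponent leaves $5/8$ when $\gamma-1$ reaches order $B^{-1/8}$. Under a positivity condition, the upper bound extends to general graphs with unknown distributions. Finally, on the parallel graph, recording $k\ge1$ variables during each intervention replaces $B^{5/8}$ by $B^{5/8}/k^{1/8}$, up to logarithmic factors.
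\end{abstract}

\section{Introduction}
A causal Bayesian network describes both how a system behaves on its own and how it responds when a variable is set from outside \cite{Pea09}. In a \emph{causal bandit} problem \cite{LLR16}, a learner knows the graph but not the distribution, and chooses interventions in order to maximize a reward variable. The learner may also do nothing and watch. This \emph{observational arm} carries information about all interventions at once.

Nair, Patil and Sinha \cite{NPS21} introduced a budgeted version in which an intervention costs $\gamma$ times as much as an observation. Consider, for example, an online shop with thousands of binary page features. Ordinary traffic is cheap and fully logged. Forcing a feature requires a paid campaign, which reports only whether each visit ended in a sale. The shop wants as many sales as its budget allows.

For graphs without backdoor paths, \cite{NPS21} give an algorithm with a gap-dependent bound on the cumulative regret. This was extended to general graphs in \cite{MNS22}, and to hidden confounders and unequal costs in \cite{JEK24}. All three algorithms use the other variables in observational rounds and only the reward in interventional rounds. All three begin by pulling every arm, and their bounds are sums over the arms. They leave a basic question unanswered:
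\begin{quote}
\emph{When there are many interventions, how much regret is unavoidable, and how does the answer depend on the price of an intervention?}
\end{quote}

If one action reveals many others and the means are unconstrained, the minimax regret over $T$ rounds is about $\min\{\sqrt{MT},T^{2/3}\}$ \cite{KC23}. The hard instances have many nearly tied arms, all far better than the revealing action. A causal model with positivity cannot produce them: only $O(1/g^2)$ essentially different interventions can raise the mean reward by $g$. So when watching is costly there are few candidates, and when there are many candidates watching is almost free. This tension gives the exponent $5/8$. If $\gamma>1$, an intervention must have a large effect just to repay its price, and the exponent falls to $1/2$.

\subsection{Our Contributions}
Theorems \ref{thm:upper} and \ref{thm:lower} give one formula for the minimax regret, with no logarithmic gap. We describe it here for a fixed lower bound $p$ on the probabilities $\PP\{X_i=x\}$.

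\medskip\noindent\textbf{Budgeted Setting}: For fixed $\gamma\in(1,1/p)$ the minimax regret is $\Theta(\min\{B,\sqrt B+\ln M\})$. Thus $e^{\sqrt B}$ interventions are no harder than two, up to a constant factor. The algorithm uses only the rewards of interventions, while the lower bound holds even if they reveal everything. For $\gamma=1+B^{-\alpha}$ with $\alpha>0$, and $M=B$, the regret is $\Theta(B^{1/2+\min\{\alpha,1/8\}})$.

\medskip\noindent\textbf{Non-Budgeted Setting}: For $\gamma=1$ and horizon $T$ the minimax regret is
\[
\Theta\big(\min\{T,\ \sqrt{MT},\ T^{5/8}+\sqrt{T\ln M}\}\big).
\]
This is $\Theta(T^{5/8})$ whenever $T^{1/4}\le M\le \exp(T^{1/4})$. The lower bound covers every algorithm that uses data in the manner of \cite{NPS21,MNS22,JEK24}. In Section \ref{sec:record} we show that it is robust to extra feedback. For $M=T$, regret near $\sqrt T$ requires recording $T^{1-o(1)}$ variables per intervention.

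\medskip In Section \ref{sec:general} we extend the upper bound for both settings to arbitrary graphs without hidden variables.

\section{Model and Notations}\label{sec:model}
The algorithm is given a directed acyclic graph on finite-valued variables, intervenable nodes $X_1,\dots,X_M\in\{0,1\}$ with $M\ge2$, and a reward node $Y\in\{0,1\}$. The distribution factorizes over the graph and is unknown. The arm $a_0=do()$ costs $1$, has mean reward $\mu_0$ and reveals all nodes. The arm $a_{i,x}=do(X_i=x)$ costs $\gamma\ge1$, has mean reward $\mu_{i,x}$ and reveals $Y$. We speak of \emph{full feedback} when interventions reveal all nodes too. The total cost may not exceed $B$.

The graph is a \emph{no-backdoor graph} if, for each $i$, no collider-free path from $X_i$ to $Y$ begins with an edge into $X_i$. Then $\mu_{i,x}=E[Y\mid X_i=x]$. An example is the \emph{parallel graph}, whose only edges are $X_i\to Y$. For no-backdoor graphs we assume $\PP\{X_i=x\}\ge p$ for all $i,x$, where $0<p\le1/2$.

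Throughout, $B\ge3$ and $pB\ge\ln^4B$. Unless a parameter is declared fixed, $O$ and $\Omega$ hide only absolute constants. We write
\[
n=B/\gamma,\qquad N=pB,\qquad q=\gamma p,\qquad \theta=1-1/\gamma .
\]
The budget buys $n=N/q$ interventions, or about $N$ observational samples of the rarest arm. Let
\[
\mu^*=\max_{i,x}\mu_{i,x},\qquad w=\gamma\mu_0,\qquad \mu=\max\{\mu^*,w\},\qquad D=\mu-w .
\]
Here $w$ is what observation earns for the price of one intervention. The \emph{expected cumulative regret} is $R=n\mu-E\sum_t\mu_{a_t}$. It differs from the regret in \cite{NPS21} by at most $1$, because of rounding. We use the following decomposition repeatedly: an observation contributes $D/\gamma$ to $R$, a pull of an intervention $a$ contributes $\mu-\mu_a$, and a unit of unspent budget contributes $\mu/\gamma$.

Since $\mu_0\ge p\mu^*$, observation is optimal whenever $q\ge1$. From now on we assume $q<1$.

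\section{Minimax Regret in No-backdoor Graphs}\label{sec:nb}
The regret is governed by
\begin{equation}\label{eq:phi}
\eps_1=\frac1{\sqrt N\,(\theta+N^{-1/8})},\qquad
\eps_2=\frac{\ln M}{N\ln\gamma+\sqrt{N\ln M}},\qquad
\Phi=n\min\Big\{1,\sqrt{M/n},\ \eps_1+\eps_2\Big\}.
\end{equation}
The term $\eps_2$ pays for finding the interventions that compete with observation. The term $\eps_1$ pays for choosing among them.

\subsection{Few interventions can beat observation}
Our algorithm needs a known set $\cA'$ of interventions with two properties. Let $t_s=\lceil 3s/p\rceil$.
\begin{itemize}
\item[(P1)] Some $a^*\in\cA'$ has mean $\mu^*$, and $\sum_{a\in\cA'}(\mu_a-\mu_0)^2\le 2\mu_0/p$.
\item[(P2)] For each $a\in\cA'$, an i.i.d.\ sequence of Bernoulli$(\mu_a)$ \emph{samples} can be extracted online from a stream of observations. For each integer $s\ge1$, the first $s$ samples are available after $t_s$ observations with probability at least $1-e^{-s/4}$.
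\end{itemize}
The samples of different arms may be dependent. Call $X_i$ \emph{essential} if it has a directed path to $Y$ that meets no other intervenable node. If no node is essential, then every arm has mean $\mu_0$ and observation is optimal, so we exclude this case.

\begin{lemma}\label{lem:structure}
In a no-backdoor graph, the interventions on essential nodes satisfy (P1) and (P2).
\end{lemma}

\subsection{The shortlisting algorithm}
\SL\ (Algorithm \ref{alg:sl}) observes until the estimated regret of having done so reaches a fixed allowance. It then keeps the $K$ empirically best interventions and treats them, together with $a_0$, as an ordinary bandit. The subroutine \PM, defined in Lemma \ref{lem:moss}, adapts MOSS \cite{AB09} to unequal costs and to means bounded by a given number $u$.

A \emph{stage} is a power of two $s$ with $s\ge r$ and $t_s\le B$, where $r$ is set in step 1. After $t_s$ observations, let $\widehat\mu_a(s)$ be $1/s$ times the sum of those among the first $s$ samples of $a$ that are available. Let $\widehat w(s)$ be $\gamma$ times the average reward of the $t_s$ observations.

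\begin{algorithm}[ht]
\caption{\SL}\label{alg:sl}
\begin{algorithmic}[1]
\Statex INPUT: $\cA'$, $B$, $\gamma$, $p$ and an accuracy $\eps$.
\State Set $r=\eps N$.
\For{each stage $s$, in increasing order}
\State Pull $a_0$ until $t_s$ observations have been made in total.
\If{$\max_{a\in\cA'}\widehat\mu_a(s)-\widehat w(s)\ge r/s$}
\State Set $u=2\max_{a\in\cA'}\widehat\mu_a(s)$ and $K=\lceil32\eps^2n/u\rceil$.
\State Let $S$ be the $K$ arms of $\cA'$ with the largest $\widehat\mu_a(s)$, or $\cA'$ if $|\cA'|\le K$.
\State Run \PM\ on $S\cup\{a_0\}$ with bound $u$ and the remaining budget, and halt.
\EndIf
\EndFor
\State Spend the remaining budget on $a_0$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
On every no-backdoor graph, \SL\ with $\eps=8000(\eps_1+\eps_2)$ has regret $O(n\min\{1,\eps_1+\eps_2\})$. A second algorithm has regret $O(\sqrt{Mn})$. Hence regret $O(\Phi)$ is achievable. If $p=\min_{i,x}\PP\{X_i=x\}$ is not given to the algorithm, regret $O(n(\eps_1+\eps_2)+q^{-1}\ln M)$ is achievable.
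\end{theorem}

Lemma \ref{lem:structure} and Theorem \ref{thm:upper} are proved in Section \ref{sec:pfupper}. To see where the exponents come from, take $p$ and $\mu$ to be constants and $\gamma$ close to $1$. By (P1) there are $O((\theta+D)^{-2})$ serious candidates, so comparing them by intervention costs about $\sqrt B/(\theta+D)$. Comparing them by observation costs about $D^{1/3}B^{2/3}$. For $\theta=0$ the two costs meet at $D=B^{-1/8}$, where both equal $B^{5/8}$. For constant $\theta>0$ the first cost is $O(\sqrt B)$ for every $D$.

\subsection{A matching lower bound}
\begin{theorem}\label{thm:lower}
Consider the parallel graph with $X_i\sim\mathrm{Bernoulli}(p)$ for all $i$. For every algorithm, even one that knows these marginals, some reward distribution gives regret $\Omega((1-q)^3\Phi)$. With full feedback, the same holds with $\Omega((1-q)^3\theta\,\Phi)$.
\end{theorem}
The proof is in Section \ref{sec:pflower}. When $\gamma p\le0.99$, say, the two theorems show that the minimax regret is $\Theta(\Phi)$. If also $\gamma\ge1.01$, full feedback improves it by at most a constant factor.

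\section{Minimax Regret in General Graphs}\label{sec:general}
The scarcity of large effects is not special to no-backdoor graphs. Let $Pa(X_i)$ denote the parents of $X_i$. We replace the assumption on the marginals by
\begin{equation}\label{eq:pos}
\PP\{X_i=x,\ Pa(X_i)=\mathbf z\}\ge p\quad\text{for all $i,x$ and all $\mathbf z$ with }\PP\{Pa(X_i)=\mathbf z\}>0 .
\end{equation}
This is a quantitative form of the positivity assumption in \cite{MNS22}.

\begin{theorem}\label{thm:general}
On every graph without hidden variables, there is an algorithm that is given only the graph, $B$, $\gamma$ and $p$, and has regret $O(\Phi)$ for every distribution satisfying \eqref{eq:pos}.
\end{theorem}
The proof is in Section \ref{sec:pfgeneral}. The reward node may have any number of parents, and their distribution need not be known. The instances of Theorem \ref{thm:lower} satisfy \eqref{eq:pos}, so that lower bound applies to this class too.

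\section{Recording Variables during Interventions}\label{sec:record}
Now let $\gamma=1$ and $B=T$. Before each intervention the algorithm may name up to $k$ nodes, whose values are then revealed along with $Y$. On the parallel graph, $k=0$ is the model above and $k=M$ is the model of \cite{LLR16}.

\begin{theorem}\label{thm:record}
Let $M\ge1/p$ and $\nu=1+pk$, and put
\[
\Psi=\sqrt{T/p}+\min\Big\{\sqrt{MT/\nu},\ T^{5/8}p^{-3/8}\nu^{-1/8}\Big\}.
\]
On the parallel graph with unknown marginals in $[p,1-p]$, the minimax regret is $\Omega(\Psi)$ and $O(\Psi\ln(MT))$.
\end{theorem}
The proof is in Section \ref{sec:pfrecord}. Recording speeds up the comparison of a given set of candidates by a factor of about $\nu$. The hard instances respond with more candidates of smaller effect, so the regret improves only by $\nu^{1/8}$.

\section{Discussion and Future Work}
The worst-case lower bound of \cite{JEK24} is $\Omega(\sqrt{M\lfloor n\rfloor})$ in our notation. It ranges over distributions with no positivity constraint, and corresponds to the middle term of \eqref{eq:phi}. With full feedback, $\gamma=1$ and known marginals, the parallel graph is a problem with expert advice or mediator feedback. There the bounds of \cite{MS09,ECMR24} give $O(\sqrt{T\ln M/p})$, so the endpoint $k=M$ of Theorem \ref{thm:record} is the expected rate. Revealing actions and the exponent $2/3$ are studied for feedback graphs in \cite{ACDK15,KC23}. To our knowledge, the exponent $5/8$ for causal bandits, its dependence on $\gamma$ and $k$, and the rate $\sqrt B+\ln M$ are new.

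Several ingredients are known. Property (P1) is an instance of Bessel's inequality. Statements that few variables can have large effects are collected as ``piranha theorems'' in \cite{TGG21}, and the same argument bounds the number of large Fourier coefficients in \cite{KM93}. Discarding inessential nodes is a simple case of the pruning in \cite{LB18}. The sampler in Section \ref{sec:pfgeneral} is close to the estimator of \cite{MNS22}. Using one intervention to learn about another goes back to \cite{LLR16}. Our lower bounds use the change-of-measure method of \cite{ACFS02} and a Fano-type argument.

Some questions remain open. Our bounds differ by the factor $(1-\gamma p)^3$ as $\gamma p$ approaches $1$, and Theorem \ref{thm:record} has a logarithmic gap. \SL\ needs the budget in advance, and we prove no gap-dependent bound for it. It would be useful to have one algorithm with both kinds of guarantee. We have not optimized constants or run simulations.

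\section{Proofs of Theorems}
\subsection{Theoretical Preliminaries}
We use the following standard results.
\begin{lemma}[Bernstein and Chernoff inequalities]\label{lem:conc}
Let $Z$ be a sum of independent $[0,1]$-valued variables, and let $\ell,z>0$.
\begin{enumerate}
\item If $EZ\le m$, each of $Z-EZ$ and $EZ-Z$ exceeds $\sqrt{2m\ell}+\ell$ with probability at most $e^{-\ell}$.
\item $\PP\{Z\ge z\}\le(e\,EZ/z)^z$.
\item If $EZ\ge2z$ then $\PP\{Z<z\}\le e^{-z/4}$. If $EZ\le z/2$ then $\PP\{Z\ge z\}\le e^{-z/6}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\cite{AB09}]\label{lem:ab}
On a stochastic bandit with $K\ge2$ arms, rewards in $[0,1]$ and known horizon $J\ge K$, MOSS has expected regret at most $49\sqrt{KJ}$.
\end{lemma}

Let $\kl(a,b)$ be the KL divergence between Bernoulli laws. It satisfies
\[
a\ln(1/b)-\ln2\ \le\ \kl(a,b)\ \le\ \frac{(a-b)^2}{b(1-b)} .
\]
We also use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, data processing, and the chain rule. The chain rule says that the divergence between the laws of a history of bounded length under two instances is the expected sum, under the first instance, of the per-round divergences.

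\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:pfupper}
\begin{proof}[Proof of Lemma \ref{lem:structure}]
We first show:
\begin{quote}
$(*)$ If $U$ is a proper ancestor of an intervenable node $X_i$, then every directed path from $U$ to $Y$ passes through $X_i$.
\end{quote}
Suppose a directed path $Q$ from $U$ to $Y$ avoids $X_i$. Take a directed path from $U$ to $X_i$, and let $U'$ be its last node on $Q$. Then $X_i\leftarrow\cdots\leftarrow U'\to\cdots\to Y$ is a collider-free backdoor path, a contradiction.

Write each node as a function of its parents and its own independent noise. Suppose $X_j$ is an ancestor of $Y$ but is not essential. The last intervenable node $X_i$ on a directed path from $X_j$ to $Y$ is essential. By $(*)$, $Y$ is a function of $X_i$ and of the noises of non-ancestors of $X_i$. The intervention $do(X_j=x)$ does not change this function, and leaves $X_i$ independent of those noises. So $\mu_{j,x}$ is a convex combination of $\mu_{i,0}$ and $\mu_{i,1}$. If $X_j$ is not an ancestor of $Y$, then $\mu_{j,x}=\mu_0$, which is such a combination for every $i$. Hence $\mu^*$ is attained in $\cA'$.

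Next let $X_i,X_j$ be distinct essential nodes, labelled so that $X_i$ is not an ancestor of $X_j$. Suppose they have a common ancestor $U$, where a node counts as its own ancestor. Then $U\ne X_i$, and there is a directed path from $U$ through $X_j$ to $Y$ that avoids $X_i$. This contradicts $(*)$. So the essential nodes have disjoint ancestor sets and are independent. Bessel's inequality gives
\[
p\sum_{a\in\cA'}(\mu_a-\mu_0)^2\le\sum_{X_i\text{ essential}}\Var(E[Y\mid X_i])\le\Var(Y)\le\mu_0 .
\]
For (P2), the samples of $a_{i,x}$ are the rewards of the observations with $X_i=x$. Their availability follows from Lemma \ref{lem:conc}(3).
\end{proof}

We now construct the subroutine. Write $w_a=\mu_a$ for an intervention $a$, and $w_{a_0}=w$.
\begin{lemma}\label{lem:moss}
Let $S$ be a nonempty set of at most $K$ interventions, and suppose $w^*:=\max_{a\in S\cup\{a_0\}}w_a\le u\le2$. There is an algorithm \PM\ that, given $u>0$ and a budget $B'\le B$, earns expected reward at least $w^*B'/\gamma-O(\sqrt{Knu})$.
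\end{lemma}
\begin{proof}
Let $n'=B'/\gamma$. If $n'u\le K+1$, then $n'w^*\le\sqrt{(K+1)nu}$ and there is nothing to prove. Otherwise run MOSS on $S\cup\{a_0\}$ for $J=\lfloor n'u\rfloor$ steps. When MOSS selects $a$, pull $a$ a Poisson number of times, with mean $1/u$ for an intervention and mean $\gamma/u$ for $a_0$. Report $1$ to MOSS if some reward was $1$, and report $0$ otherwise. Halt at the first pull that cannot be paid for.

First ignore the budget. The total reward of a step is Poisson with mean $w_a/u\le1$, so the report has mean $1-e^{-w_a/u}$. The slope of $1-e^{-x}$ on $[0,1]$ is at least $1/e$. By Lemma \ref{lem:ab}, the expected reward is at least
\[
Jw^*/u-49e\sqrt{(K+1)J}\ \ge\ n'w^*-O(\sqrt{Knu}).
\]
Given the past, the cost of a step has mean $\gamma/u$ and variance at most $\gamma^2/u$. So the total cost $Z$ has $EZ\le B'$ and $\Var Z\le\gamma^2n$. The pulls lost by halting cost at most $(Z-B')_++\gamma$, which has mean at most $\gamma(\sqrt n+1)$. Whether a pull is lost is determined before its reward is drawn, and a unit of cost earns at most $u/\gamma$ in expectation. The expected lost reward is therefore at most $u(\sqrt n+1)=O(\sqrt{nu})$.
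\end{proof}

\paragraph{The choice of $\eps$.}
If $\eps>1$ there are no stages, and the regret is at most $n+1\le2n$. So assume $\eps\le1$. Let $\ell=20\big(\ln B+\ln M/\ln(e\gamma)\big)$. We claim that
\begin{align}
&\eps^2N\ge1\qquad\text{and}\qquad r\max\{\theta,\eps\}\ge100\ell,\label{eq:H}\\
&\eps^2N\theta^2\ge1\qquad\text{or}\qquad\eps^8N^3\ge1.\label{eq:H2}
\end{align}
If $\theta\ge N^{-1/8}$ then $\sqrt N\eps_1\theta\ge1/2$, and otherwise $\eps_1\ge N^{-3/8}/2$. This gives \eqref{eq:H2}, which implies $\eps^2N\ge1$. It also gives
\[
N\eps_1\max\{\theta,\eps_1\}\ge N^{1/4}/4\ge(\ln B)/4 .
\]
Similarly, either $N\eps_2\ln\gamma\ge(\ln M)/2$ or $N\eps_2^2\ge(\ln M)/4$. Since $\theta\ge\ln\gamma/\ln(e\gamma)$, in both cases
\[
N\eps_2\max\{\theta,\eps_2\}\ge\frac{\ln M}{4\ln(e\gamma)} .
\]
Adding the last two displays proves \eqref{eq:H}. In particular $r\ge100\ell$, $1/r\le\eps$ and $\eps n\ge1$.

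\paragraph{The observation phase.}
The next two lemmas use only (P1), (P2), \eqref{eq:H} and $\eps\le1$, and they hold for any rule for choosing $K\ge1$. We may assume $\mu>0$. Let the observations made outside the subroutine come from an infinite stream, and let the subroutine use fresh draws. Let $\widetilde\mu_a(s)$ be the mean of the first $s$ samples of $a$ in the infinite stream, so that $\widehat\mu_a(s)\le\widetilde\mu_a(s)$. Since $q<1$, we have $t_s\ge\gamma s$. Hence $s\widehat w(s)$ is a sum of independent $[0,1]$-valued variables, and $\Var\,\widehat w(s)\le w/s$.

\begin{lemma}\label{lem:event}
Let $b_s=\sqrt{2\mu\ell/s}+\ell/s$. Let $\cE$ be the event that, for every stage $s$,
\begin{enumerate}
\item[(i)] $\widetilde\mu_a(s)\le\max\{\mu_a,\mu/2\}+b_s$ for all $a\in\cA'$,
\item[(ii)] $\widehat\mu_{a^*}(s)=\widetilde\mu_{a^*}(s)\ge\mu^*-b_s$ and $\widehat w(s)\ge w-b_s$.
\end{enumerate}
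Then $\PP(\cE)\ge1-1/B$.
\end{lemma}
\begin{proof}
Fix a stage $s$. By Lemma \ref{lem:conc}(1), (P2) and $s\ge100\ell$, part (ii) fails with probability at most $3e^{-\ell}$. Part (i) fails for a given arm with probability at most $e^{-\ell}$. If $\gamma\le e^4$, then $e^{-\ell}\le B^{-20}M^{-4}$, and we take a union bound over all arms.

Now let $\gamma>e^4$ and $z=s\mu/2+\ell$. Call $a$ \emph{light} if $s\mu_a\le z/\sqrt\gamma$. Failure of (i) requires $s\widetilde\mu_a(s)\ge z$. For a light arm, Lemma \ref{lem:conc}(2) bounds the probability of this by
\[
(e/\sqrt\gamma)^{z}\le\gamma^{-\ell/4}\le B^{-20}M^{-4}.
\]
Since $\mu_0\le\mu/\gamma\le\mu/(4\sqrt\gamma)$, every other arm satisfies
\[
\mu_a-\mu_0\ge\frac{\mu/4+\ell/s}{\sqrt\gamma}\ge\sqrt{\frac{\mu\ell}{\gamma s}} .
\]
By (P1) there are at most $2s/(p\ell)\le B$ such arms. In both cases a stage fails with probability at most $(B+4)B^{-20}$, and there are at most $B$ stages.
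\end{proof}

Say that the algorithm \emph{stops at $s$} if it enters step 5 at stage $s$. Let $\tau$ be the number of observations made outside the subroutine. Let $\xi=\mu^*-\max_{a\in S}\mu_a$ if the algorithm stops, and $\xi=0$ otherwise.

\begin{lemma}\label{lem:phase}
\leavevmode
\begin{enumerate}
\item On $\cE$, if the algorithm stops then $\mu\le u\le4\mu$.
\item $E[\tau\one_\cE]\,D/\gamma\le24\eps n$.
\item Suppose $D>\eps$. On $\cE$, if $Kq\theta^2\mu\ge8$ then $\xi=0$. Moreover, if $K$ is always at least a deterministic number $H>0$, then $E[\xi\one_\cE]\le4(qHr^2)^{-1/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $m=u/2$ at the stopping stage $s$. The test in step 4 gives $m\ge\widehat w(s)$ and $m\ge r/s\ge100\ell/s$. On $\cE$ we therefore have $|m-\mu|\le b_s\le\mu/4+3\ell/s\le(\mu+m)/4$. Thus $3\mu/5\le m\le5\mu/3$.

2. This is immediate if $D\le\eps$, because $\tau\le B$. Otherwise $w<\mu=\mu^*\le1$. Let $s$ be the power of two in $[2r/D,4r/D)$. If $\tau>t_s$, then $s$ is a stage at which the test failed. On $\cE$ this implies $\widetilde\mu_{a^*}(s)-\widehat w(s)<D/2$. The left side has mean $D$ and variance at most $4/s$. By Chebyshev's inequality, the event has probability at most $16/(sD^2)\le8/(rD)$. Using $t_s\le4s/p$,
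\[
E[\tau\one_\cE]\frac D\gamma\le\frac{Dt_s}\gamma+\frac{8n}r\le\frac{16r}q+8\eps n=24\eps n .
\]

3. Here $\mu=\mu^*$. Let $g=\mu-\mu_0$. Then $g\ge D>\eps\ge\eps\mu$ and $g\ge\theta\mu$, so \eqref{eq:H} gives
\begin{equation}\label{eq:rg}
\mu\ell\le rg/100 .
\end{equation}
Work on $\cE$. If $s<r/(2g)$, then \eqref{eq:rg} gives $sb_s\le r/10+r/100$. Hence
\[
s\big(\max_a\widehat\mu_a(s)-\widehat w(s)\big)\le sD+2sb_s<r,
\]
and the algorithm does not stop at $s$. So a stopping stage has $s\ge r/(2g)$, and then \eqref{eq:rg} gives $b_s\le g/5+g/50<g/4$.

Let $G=\{a\in\cA':\mu_a\ge\mu-g/2\}$. By (P1),
\begin{equation}\label{eq:G}
|G|\le\frac{8\mu_0}{pg^2}\le\frac{8\mu}{qg^2}.
\end{equation}
If $a\notin G$ then $\max\{\mu_a,\mu/2\}\le\mu-g/2$, so $\widehat\mu_a(s)<\mu-g/4<\widehat\mu_{a^*}(s)$ at the stopping stage. Thus every arm ranked at least as high as $a^*$ lies in $G$. If $Kq\theta^2\mu\ge8$, then $K\ge|G|$ by \eqref{eq:G}, and so $a^*\in S$.

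For the last claim let $e_a(s)=\widetilde\mu_a(s)-\mu_a$. If $\xi>0$, then $a^*\notin S$. So $S$ consists of $K$ arms of $G$, each with $\widetilde\mu_a(s)\ge\widetilde\mu_{a^*}(s)$. Each of them satisfies $\xi\le\mu^*-\mu_a\le e_a(s)-e_{a^*}(s)$. Therefore
\[
H\,\xi^4\one_\cE\le\sum_{\text{stages }s\ge r/(2g)}\ \sum_{a\in G}\big(e_a(s)-e_{a^*}(s)\big)^4 .
\]
With $v=\mu_a(1-\mu_a)$, we have $E\,e_a(s)^4=(3s^2v^2+sv(1-6v))/s^4\le1/(4s^2)$. By Minkowski's inequality each summand has mean at most $4/s^2$, whatever the dependence between arms. Summing over powers of two and using \eqref{eq:G},
\[
E[\xi^4\one_\cE]\le\frac1H\cdot\frac{8}{qg^2}\cdot\frac43\cdot\frac{16g^2}{r^2}\le\frac{256}{qHr^2}.
\]
The unknown effect size $g$ has cancelled. Jensen's inequality completes the proof.
\end{proof}

\paragraph{The regret of \SL.}
\textbf{Case a} ($w\ge2$). Observation is optimal, and stopping at $s$ requires $\widehat w(s)\le1\le w/2$. By Chebyshev's inequality, the algorithm stops with probability at most $\sum_s4/(ws)\le8/(wr)$. The regret is at most $1+nw\cdot8/(wr)=O(\eps n)$.

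\textbf{Case b} ($w<2$). The complement of $\cE$ contributes at most $2n/B\le2$. If the algorithm never stops, the unspent budget contributes at most $1$. Three terms remain on $\cE$.
\begin{itemize}
\item The observations contribute at most $24\eps n$, by Lemma \ref{lem:phase}(2).
\item By Lemma \ref{lem:phase}(1), the hypothesis of Lemma \ref{lem:moss} holds. Since $Ku\le32\eps^2n+2\le34\eps^2n$, the subroutine loses $O(\eps n)$ against the best arm of $S\cup\{a_0\}$.
\item That arm loses at most $n\min\{D,\xi\}$ against the optimum. If $D\le\eps$, this is at most $\eps n$. Suppose $D>\eps$. Under the first alternative of \eqref{eq:H2}, $K\ge8\eps^2N/(q\mu)$ gives $Kq\theta^2\mu\ge8$, so $\xi=0$. Under the second, take $H=\eps^2n$ to get $E[\xi\one_\cE]\le4(\eps^4N^3)^{-1/4}\le4\eps$.
\end{itemize}
The total is $O(\eps n)$.

\paragraph{The second algorithm.}
If $n<4$, always observe. Otherwise make $\lceil\gamma\sqrt n\rceil$ observations, which contribute at most $\sqrt n+1$. They give an unbiased estimate $\widehat w$ of $w$ with variance at most $w/\sqrt n$. If $\widehat w\ge3/2$, keep observing. If not, run \PM\ on all arms with $u=2$.

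The first choice is optimal when $w\ge1$, and the second has regret $O(\sqrt{Mn})$ when $w\le2$. If $w<1$, the first choice is made with probability at most $4/\sqrt n$ and costs at most $n$. If $w>2$, the second is made with probability at most $16/(w\sqrt n)$ and costs at most $nw$. So the regret is $O(\sqrt{Mn})$.

\paragraph{Unknown $p$.}
First observe until every pair $(i,x)$ has occurred $m=\lceil8\ln(MB)\rceil$ times, or the budget ends. Let $\tau_0$ be the time this takes in an infinite stream. By Lemma \ref{lem:conc}(3), $m/(2p)\le\tau_0\le3m/p$ except with probability $2/B$. The exceptional event contributes at most $2$. Outside it, this phase contributes at most $3m/q$, and $p'=m/(2\tau_0)$ lies in $[p/6,p]$.

Now run \SL\ on fresh data with parameters $p'$ and $B$, and with $16000$ in place of $8000$. The larger constant restores \eqref{eq:H}, since $(p'B)^{1/4}\ge(\ln B)/2$. At the first pull that cannot be paid for, switch to observing. All terms of the regret decomposition are nonnegative, so this truncation adds at most $2$. Replacing $p$ by $p'$ multiplies $\eps_1+\eps_2$ by at most $6$. Finally, $q^{-1}\ln B\le q^{-1}\sqrt N\le2n\eps_1$. \qed

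\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pflower}
An instance is a function $f(\mathbf x)=\PP\{Y=1\mid\mathbf X=\mathbf x\}$. Fix an algorithm, and let $R^*$ be its largest regret over all $f$. Let $T_j\le n$ be the number of pulls of $a_{j,1}$, and $T_0$ the number of observations. We write $\PP_j$ and $E_j$ for probability and expectation under $f_j$. We use three constructions.

\begin{lemma}\label{lem:A}
Even with full feedback, $R^*=\Omega\big((1-q)\,n\min\{\sqrt{M/n},N^{-1/2}\}\big)$.
\end{lemma}
\begin{proof}
Let $K=\min\{M,\lfloor1/q\rfloor\}$. Let $f_0(\mathbf x)=1/2$ if $x_i=1$ for some $i\le K$, and $f_0(\mathbf x)=b$ otherwise. For $b=0$ we have $w\le Kq/2\le1/2$, and for $b=1/2$ we have $w\ge1/2$. Choose $b\in[0,1/2]$ with $w=1/2$. Choose $j\le K$ with $E_0T_j\le n/K$, and put
\[
f_\pm=f_0\pm\delta x_j,\qquad\delta=\frac1{6\sqrt{N+n/K}}\le\frac16 .
\]
Under $f_\pm$ we have $\mu_{j,1}=1/2\pm\delta$ and $w=1/2\pm q\delta$. Under $f_+$, every other intervention has mean at most $1/2+q\delta$. So the regret is at least $(1-q)\delta(n-E_+T_j)$ under $f_+$, and at least $(1-q)\delta E_-T_j$ under $f_-$.

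Only rounds with $X_j=1$ distinguish $f_\pm$ from $f_0$, and $\kl(1/2,1/2\pm\delta)\le3\delta^2$. Thus $\mathrm{KL}(\PP_0\|\PP_\pm)\le3\delta^2(N+n/K)=1/12$, and $\mathrm{TV}(\PP_+,\PP_-)\le1/2$. The two regrets sum to at least $(1-q)\delta n/2$. Finally, $n/K\le\max\{n/M,2N\}$.
\end{proof}

The next construction gives the exponent $5/8$. It uses a majority function, for which (P1) is tight up to a constant. We allow $k$ recorded nodes, for use in Theorem \ref{thm:record}.

\begin{lemma}\label{lem:B}
Suppose each intervention records at most $k$ nodes. Let $\nu=1+pk$ and $\kappa=\theta+N^{-1/8}\nu^{-3/8}$. If $\kappa\le1/100$ and $Mp\ge1$, then
\[
R^*=\Omega\Big(n\min\Big\{\sqrt{\frac M{\nu n}},\ \frac1{\kappa\sqrt{\nu N}}\Big\}\Big).
\]
\end{lemma}
\begin{proof}
Note that $\gamma\le100/99$ and $(\gamma-1)/2\le\kappa$. Let $K=\min\{M,\lfloor1/(2560p\kappa^2)\rfloor\}$, so that $Kp\ge1$ and $K\ge2$. Put $Z=\sum_{i\le K}(X_i-p)$ and $\psi=\mathrm{sign}(Z)$. We have $\sigma^2:=EZ^2\ge Kp/2\ge1/2$ and $EZ^4\le3\sigma^4+\sigma^2\le5\sigma^4$. By H\"older's inequality, $E|Z|\ge\sigma^3/\sqrt{EZ^4}\ge\sqrt{Kp/10}$. By symmetry, for $i\le K$,
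\[
\beta:=E[\psi\mid X_i=1]-E\psi=\frac{E[\psi Z]}{Kp}\ge\frac1{\sqrt{10Kp}}\ge16\kappa .
\]
Choose $\lambda\in(0,1/8]$ with $\lambda\beta=(\gamma-1)/2+\kappa$, and let $f_0=1/2+\lambda(\psi-E\psi)\in[1/4,3/4]$. Under $f_0$ we have $w=\gamma/2$ and $\mu_{i,1}=\gamma/2+\kappa$ for $i\le K$. All other interventions have mean at most $1/2$. So $K$ arms are tied for best, and $D=\kappa$.

For $j\le K$ let
\[
f_j=f_0+\delta(x_j-p),\qquad\delta=\frac1{20}\sqrt{\frac K{\nu n}}\le\frac1{1000\,\kappa\sqrt{\nu N}}\le\frac1{1000}.
\]
This raises $\mu_{j,1}$ by at least $\delta/2$ and raises no other mean. So the regret under $f_j$ is at least $\frac\delta2(n-E_jT_j)$.

In a given round, let $W$ be the set of indices of the nodes that are set or revealed. The law of $\mathbf X_W$ is the same under $f_0$ and $f_j$. The probabilities $\PP\{Y=1\mid\mathbf X_W\}$ lie in $[1/8,7/8]$. They differ by $\delta(X_j-p)$ if $j\in W$, and they agree otherwise. So the divergence of the round is at most $10\delta^2$ if $X_j$ is set, at most $10p\delta^2$ if $X_j$ is only revealed, and zero if $j\notin W$. Averaging over $j$,
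\[
\frac1K\sum_{j\le K}\mathrm{KL}(\PP_0\|\PP_j)\le10\delta^2\Big(pE_0T_0+\frac{\nu n}K\Big).
\]
If the regret under $f_0$ exceeds $\delta n$, then $R^*\ge\delta n$. Otherwise $E_0T_0\le\delta B/\kappa$, and the average divergence is at most
\[
\frac{10\delta^3N}\kappa+\frac1{40}\le\frac{10^{-8}}{\kappa^4\nu^{3/2}N^{1/2}}+\frac1{40}\le\frac1{32}.
\]
By the inequalities of Pinsker and Jensen, the average of $E_jT_j$ is at most $n/K+n/8\le5n/8$. In both cases $R^*\ge3\delta n/16$. The lemma follows because $pn\le N$.
\end{proof}

\begin{lemma}\label{lem:C}
If $M\ge B^6$ then, even with full feedback, $R^*=\Omega\big((1-q)^3n\min\{1,\eps_2\}\big)$.
\end{lemma}
\begin{proof}
Let $L=\ln M\ge8\ln2$ and $y=\ln\gamma+\sqrt{L/N}$, so that $\eps_2=L/(Ny)\le y$. Put
\[
d=\min\{1/2,y\},\qquad b=\frac{(1-q)(1-d)}{2(\gamma-q)} .
\]
Let $f_0\equiv b$. For $j\le M$, let $f_j(\mathbf x)=1/2$ if $x_j=1$ and $f_j(\mathbf x)=b$ otherwise. Under $f_j$ we have $\mu_{j,1}=1/2$ and $D=(1-q)d/2$, and every other intervention has mean at most $w$.

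Let $\lambda=\ln\frac1{2b}$. By Bernoulli's inequality,
\[
\lambda=\ln\Big(1+\frac{\gamma-1}{1-q}\Big)-\ln(1-d)\le\frac{\ln\gamma}{1-q}+2d\le\frac{3y}{1-q}.
\]
We have $2\kl(1/2,b)=\lambda-\ln(2-e^{-\lambda})$. As a function of $\lambda\ge0$, this vanishes at $0$ and has derivative at most $\min\{1,2\lambda\}$. Hence
\[
\kl(1/2,b)\le\tfrac12\min\{\lambda,\lambda^2\}\le\frac{9yd}{(1-q)^2}.
\]

Let $B_1=\min\{B,(1-q)^2L/(72pyd)\}$. Let $F_j$ be the event that $X_j$ is set in some round that begins with less than $B_1$ spent. There are at most $B$ rounds, so some $j$ has $\PP_0(F_j)\le B/M\le e^{-L/2}$.

Truncate the history at the choice of the first arm that either sets $X_j$ or brings the spending to at least $B_1$. The truncated history determines $F_j$. It has fewer than $B_1$ completed rounds, and none of them sets $X_j$. So the divergence of its law under $f_j$ from its law under $f_0$ is at most $pB_1\kl(1/2,b)\le L/8$. By data processing, $\PP_j(F_j)\,L/2\le L/8+\ln2$, and so $\PP_j(F_j)\le1/2$.

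Outside $F_j$, at most $B-B_1$ is spent on $a_{j,1}$. Therefore
\[
R^*\ge\frac{DB_1}{2\gamma}=\frac{(1-q)n}4\min\Big\{d,\ \frac{(1-q)^2\eps_2}{72}\Big\},
\]
and $d\ge\min\{1/2,\eps_2\}$.
\end{proof}

We now combine the lemmas. Take $k=0$, so that $\eps_1=1/(\kappa\sqrt N)$, and let $\Phi_1=n\min\{\sqrt{M/n},\eps_1\}$. If $\kappa>1/100$, then $\eps_1\le100N^{-1/2}$. If $\kappa\le1/100$ and $Mp<1$, then $\sqrt{M/n}\le2N^{-1/2}$. In these two cases Lemma \ref{lem:A} gives $R^*=\Omega((1-q)\Phi_1)$, and in the remaining case Lemma \ref{lem:B} does. With full feedback, Lemma \ref{lem:A} gives $R^*=\Omega((1-q)\theta\Phi_1)$, because $\theta\eps_1\le N^{-1/2}$.

If $M\ge B^6$, both claims now follow from Lemma \ref{lem:C} and $\Phi\le\Phi_1+n\min\{1,\eps_2\}$. If $M<B^6$, then $\ln M\le6N^{1/4}$. Since $\eps_2$ increases with $\ln M$ and $\ln\gamma\ge\theta$,
\[
\eps_2\le\frac{6N^{1/4}}{N\theta+N^{5/8}}\le6\eps_1 .
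\]
So $\Phi\le7\Phi_1$, and both claims follow again. \qed

\subsection{Proof of Theorem \ref{thm:general}}\label{sec:pfgeneral}
For known $p$, the proof of Theorem \ref{thm:upper} uses the graph only through (P1) and (P2). We verify them with $\cA'$ equal to the set of all interventions. Let
\[
\phi_{i,x}=\frac{\one\{X_i=x\}}{\PP\{X_i=x\mid Pa(X_i)\}}-1 .
\]
By \eqref{eq:pos} the denominator is at least $p$, so $E\phi_{i,x}^2\le1/p$. The truncated factorization \cite{Pea09} gives
\begin{equation}\label{eq:adj}
\mu_{i,x}=\mu_0+E[Y\phi_{i,x}]=\sum_{\mathbf z}\PP\{Pa(X_i)=\mathbf z\}\,E[Y\mid X_i=x,\ Pa(X_i)=\mathbf z].
\end{equation}
In particular $\mu_0\ge p\mu^*$, as before. The variable $\phi_{i,x}$ has mean zero given all nodes that precede $X_i$ in a topological order. So, for fixed $x$, the variables $\phi_{1,x},\dots,\phi_{M,x}$ are orthogonal. Bessel's inequality gives $p\sum_i(\mu_{i,x}-\mu_0)^2\le EY^2=\mu_0$. Summing over $x$ proves (P1).

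To draw a sample of $a_{i,x}$, read the value $\mathbf z$ of $Pa(X_i)$ from the next observation. Then wait for a later observation with $Pa(X_i)=\mathbf z$ and $X_i=x$, output its reward, and repeat. By \eqref{eq:adj} the outputs are i.i.d.\ Bernoulli$(\mu_{i,x})$. Until $s$ samples exist, at most $s$ observations are used for reading $\mathbf z$. Each of the others yields a sample with conditional probability at least $p$. Since $t_s-s\ge2s/p$, comparison with a binomial variable and Lemma \ref{lem:conc}(3) prove (P2). \qed

\subsection{Proof of Theorem \ref{thm:record}}\label{sec:pfrecord}
Here $n=T$, $q=p$ and $\theta=0$. Lemma \ref{lem:A} gives the lower bound $\Omega(\sqrt{T/p})$. In Lemma \ref{lem:B} we have $1/(\kappa\sqrt{\nu N})=N^{-3/8}\nu^{-1/8}$, which gives the second term of $\Psi$ if $\kappa\le1/100$. If $\kappa>1/100$, that term is at most $100\sqrt{T/p}$.

For the upper bound we replace \PM\ by a subroutine that simulates observations while pulling only good arms. Let $\Lambda=\ln(MT)$.

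\begin{lemma}\label{lem:elim}
For any set of $K$ interventions and any horizon at most $T$, some algorithm has regret $O\big(\Lambda\sqrt{T(1/p+K/\nu)}\big)$ against the best arm of the set.
\end{lemma}
\begin{proof}
We use phased elimination. In the phase with accuracy $\delta\in\{\frac12,\frac14,\dots\}$, estimate the mean of each active arm within $\delta$, with failure probability at most $(MT)^{-3}$. Then drop the arms that are more than $2\delta$ below the empirical best. Failures contribute $O(1)$ to the regret. Without a failure, the best arm survives and every arm active in this phase has gap at most $8\delta$.

Suppose each phase pulls only active arms, and makes at most $V/\delta^2$ pulls in conditional expectation. Splitting the phases at $\delta=\sqrt{V/T}$ bounds the regret by $O(\sqrt{VT})$. It remains to achieve $V=O(\Lambda^2(1/p+K/\nu))$.

Let $m=\lceil3\Lambda/p\rceil$. Suppose that at most $2m$ arms are active, or that $k<2m$ and hence $\nu=O(\Lambda)$. Then it suffices to pull each active arm $O(\Lambda/\delta^2)$ times.

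Otherwise choose $m$ active arms on distinct nodes. After relabelling nodes and values, they are $a_{1,1},\dots,a_{m,1}$. Cover the nodes of all active arms by at most $1+2K/k$ sets $W$, each of size at most $k$ and containing $X_1,\dots,X_m$. While recording $W$, simulate one observation of $(\mathbf X_W,Y)$ as follows.
\begin{enumerate}
\item Pull $a_{1,1}$ and $a_{2,1}$. Take $X_2,\dots,X_m$ from the first round and $X_1$ from the second. This is a draw from the natural law of $(X_1,\dots,X_m)$. Let $J$ be the first index with value $1$. If there is none, set $J=\infty$ and output anything.
\item If $J<\infty$, pull $a_{J,1}$ until $X_1=\dots=X_{J-1}=0$, and output that round.
\end{enumerate}
Given $J=j\le m$, the output has the observational law conditioned on $j$ being the first index with value $1$. Let $p_i=\PP\{X_i=1\}$ and $\pi_j=\prod_{i<j}(1-p_i)$. Then $\PP\{J=j\}=\pi_jp_j$, and step 2 takes $1/\pi_j$ pulls in expectation.

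Let $j^*\le m$ be the first index with $p_1+\dots+p_{j^*}\ge3\Lambda$. Then $\PP\{J>j^*\}\le(MT)^{-3}$. For the analysis, suppose that whenever $J>j^*$ an oracle supplies a free draw from the correct conditional law. This changes the run with probability at most $T(MT)^{-3}$, and so changes the regret by $O(1)$. The outputs are now exact independent observations, and each takes at most $2+\sum_{j\le j^*}p_j\le3\Lambda+3$ pulls in expectation.

By Lemma \ref{lem:conc}, $O(\Lambda/(p\delta^2))$ such observations estimate all arms on $W$ to the required accuracy. Hence $V=O(\Lambda^2(1+K/k)/p)$ suffices, and $pk\ge\nu/2$.
\end{proof}

Applying Lemma \ref{lem:elim} to all $2M$ interventions gives regret $O\big(\Lambda(\sqrt{T/p}+\sqrt{MT/\nu})\big)$. For the other term of the minimum, run \SL\ with
\[
\eps=N^{-3/8}\nu^{-1/8}+10\sqrt{\ell/N},\qquad K=\lceil\nu\eps^2T\rceil .
\]
In step 7, apply Lemma \ref{lem:elim} to $S\cup\{a_{1,0},a_{1,1}\}$. One of the two added arms has mean at least $\mu_0$, so it takes over the role of $a_0$.

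If $\eps>1$, the regret is at most $\eps T$. Otherwise \eqref{eq:H} holds, and the observations contribute $O(\eps T)$ by Lemmas \ref{lem:event} and \ref{lem:phase}. If $D\le\eps$, the best arm given to the subroutine is within $\eps$ of the optimum. If $D>\eps$, Lemma \ref{lem:phase}(3) with $H=\nu\eps^2T$ gives
\[
E[\xi\one_\cE]\le4(\nu\eps^4N^3)^{-1/4}\le4\eps .
\]
The same bound $4\eps$ holds for the smaller value $H=\nu\eps_0^2T$, where $\eps_0=N^{-3/8}\nu^{-1/8}\le\eps$, because $qHr^2\ge\nu\eps_0^4N^3=\eps_0^{-4}$. We may therefore shrink the shortlist to $K=\lceil\nu\eps_0^2T\rceil$. The subroutine then loses $O\big(\Lambda(\sqrt{T/p}+\eps_0T)\big)$. Since $\ell=20\Lambda$, we also have $\eps T=O(\eps_0T+\sqrt{\Lambda T/p})$. Finally $\eps_0T=T^{5/8}p^{-3/8}\nu^{-1/8}$, so the better of the two algorithms has regret $O(\Lambda\Psi)$. \qed

\end{document}
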